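\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\kl}{D_{\operatorname{KL}}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\slo}{\underline\sigma}
\newcommand{\shi}{\overline\sigma}
\allowdisplaybreaks

\title{\textbf{Huber-robust tests for composite nulls and alternatives:\\
the cost of having no least favorable pair}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a least favorable distribution (LFD) pair exists, robustly testing two composite hypotheses is no harder than testing one distribution against another, even under sequentially adaptive contamination. Without such a pair, existing theory gives the optimal growth rate $D$ of the evidence. We determine the terms that follow it, for arbitrary dominated nulls and alternatives and every fixed contamination level $\epsilon>0$. Let $\alpha_n$ be the smallest level at which $n$ observations give worst-case power $1-\beta$. If the log-likelihood ratios of the Kullback--Leibler closest pairs all have variance $\sigma^2$, then
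\[
\log(1/\alpha_n)=nD+\sigma\sqrt n\,\Phi^{-1}(\beta)+\tfrac12\log n-(1+o(1))R_n+O(1),
\]
where $R_n\ge0$ is an explicit expectation over a Brownian bridge. If the variances differ, the Gaussian quantile itself is replaced by an explicit smaller one. No smoothness or uniqueness is assumed. We deduce a large-sample converse to Huber's theorem: a closest pair is least favorable up to a constant factor if and only if a certain one-dimensional integral converges. On three or four sample points, the loss in $\log(1/\alpha_n)$ can be an arbitrarily large multiple of $\log n$, or of order $n^a$ for any $a\in(0,1/2]$. One test supermartingale is optimal to within $O(\log n)$ for all powers at once, whereas the product of log-optimal e-values can lose order $\sqrt n$.
\end{abstract}

\section{Introduction}

A few corrupted observations can ruin a test that is optimal for idealized models. Huber \cite{huber1965} showed that, for a simple null and alternative, the corrupted problem still has an exact solution. The two contamination neighborhoods contain an LFD pair, and the best test for that pair is minimax at every sample size. Saha and Ramdas \cite{saha2024} extended this to composite hypotheses that have an LFD pair before contamination, and showed that the resulting e-values remain valid and log-optimal when the contamination adapts to the past. They left open optimality at a fixed $\epsilon>0$ when there is no LFD pair.

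The natural substitute for an LFD pair is a pair at the smallest Kullback--Leibler (KL) divergence. It has the right error exponent, and its likelihood ratio is the usual choice of e-value. An exponent, however, determines an error probability only up to a factor $e^{o(n)}$. This paper finds out how much harder the composite problem is than its closest pair, and exactly when the two are equally hard up to a constant.

\subsection{Huber's pairs and the adaptive contamination model}

Let $\cP_0,\cP_1$ be nonempty sets of distributions on a measurable space $\Omega$, with densities relative to a common probability measure $\pi$. Fix $\epsilon\in(0,1)$ and put
\[
\cP_j^\epsilon=\{(1-\epsilon)P+\epsilon H:\ P\in\cP_j,\ H\text{ any distribution}\},
\qquad \cC_j=\operatorname{conv}\cP_j^\epsilon .
\]
This covers total variation neighborhoods too. The total variation ball of radius $\epsilon$ around $P$ is the union of the contamination neighborhoods of the distributions $P'\le P/(1-\epsilon)$, so it suffices to enlarge $\cP_j$.

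As in \cite{saha2024}, the adaptive model $\mathcal H_j^{\epsilon,\infty}$ consists of all laws of $X_1,X_2,\dots$ under which the conditional distribution of each $X_t$ given the past lies in $\cP_j^\epsilon$. Both $P$ and $H$ may thus depend on the past. For a randomized test $\phi$ based on $n$ observations, let $\alpha(\phi)$ and $\beta(\phi)$ be its worst-case type-I and type-II errors over these two models. We study
\[
\alpha_n(\beta)=\inf\{\alpha(\phi):\beta(\phi)\le\beta\},\qquad \beta\in(0,1)\text{ fixed}.
\]
Exchanging the hypotheses turns each expansion of $\alpha_n(\beta)$ into one for the minimax type-II error at a fixed level. Throughout we assume that
\[
D:=\inf\{\kl(Q,P):P\in\cC_0,\ Q\in\cC_1\}>0 .
\]
Otherwise Pinsker's inequality shows that no test beats a coin toss.

Take $P_j\in\operatorname{conv}\cP_j$ with densities $p_j$. Their \emph{Huber pair} $(Q_{0,\epsilon},Q_{1,\epsilon})\in\cC_0\times\cC_1$ has densities
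\[
q_{0,\epsilon}=(1-\epsilon)\max\{p_0,p_1/c''\},\qquad
q_{1,\epsilon}=(1-\epsilon)\max\{p_1,c'p_0\},
\]
where $c',c''$ make both masses equal to one. Since $D>0$, the neighborhoods of $P_0$ and $P_1$ are disjoint, so $c'<1<c''$. Bounding each maximum by a sum gives $c'',1/c'\le(1-\epsilon)/\epsilon$. The ratio $L=q_{1,\epsilon}/q_{0,\epsilon}$ is $p_1/p_0$ clipped to $[c',c'']$, with $0/0=1$. The contaminating mass of $Q_{0,\epsilon}$ sits where $L$ is largest, and that of $Q_{1,\epsilon}$ where $L$ is smallest. Hence, for nondecreasing $f$ and all $P,Q$ in the neighborhoods of $P_0,P_1$,
\begin{equation}\label{eq:order}
\E_Pf(L)\le\E_{Q_{0,\epsilon}}f(L),\qquad \E_Qf(L)\ge\E_{Q_{1,\epsilon}}f(L).
\end{equation}

\subsection{Background on e-values, test supermartingales and growth rate}

An e-variable is a nonnegative statistic with mean at most one under every null law. It is log-optimal if it maximizes the worst-case expected logarithm under the alternative. A test supermartingale is a nonnegative process $M$ with $M_0=1$ that is a supermartingale under every null law. By Ville's inequality, rejecting at $\tau_\alpha=\inf\{t:M_t\ge1/\alpha\}$ has level $\alpha$.

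If $\tau_\alpha\le n$ with probability at least $1-\beta$ under every alternative, then $\alpha\ge\alpha_n(\beta)$. So $\log(1/\alpha_n(\beta))$ bounds the log-evidence that can be guaranteed by time $n$ with probability $1-\beta$. For one distribution $P$ against another $Q$, whose log-likelihood ratio is bounded and has variance $\sigma^2>0$ under $Q$, Strassen's theorem \cite{strassen} gives the corresponding quantity as
\begin{equation}\label{eq:strassen}
\log\frac1{\alpha_n^{P,Q}(\beta)}=n\kl(Q,P)+\sigma\sqrt n\,z_\beta+\tfrac12\log n+O(1),
\qquad z_\beta=\Phi^{-1}(\beta).
\end{equation}
Here $\Phi$ and $\varphi$ denote the standard normal distribution function and density. Constants in $O(\cdot)$ and $\asymp$ may depend on the hypotheses, $\epsilon$ and $\beta$.

\subsection{Related Work}

Huber and Strassen \cite{hs} proved that LFD pairs exist for two-alternating capacities. Log-optimal e-values and their duality with KL projections are developed in \cite{grunwald,larsson,ram}. Brand\~ao, Harrow, Lee and Peres \cite{bhlp} proved Stein's lemma for convex classes against an adaptive adversary, which in our notation is $\log(1/\alpha_n(\beta))=nD+o(n)$. This is the closest earlier result. Further first-order results include adversarial sequential exponents \cite{modak}, optimal rates for general composite nulls \cite{degenne}, and instance-optimal tests of a total variation ball \cite{saha2026}. For exponentially small levels, \cite{vera} studies composite tests through R\'enyi projections. The difference between having optimal exponents and being an LFD pair is examined in \cite{gul}. We know of no earlier analogue of \eqref{eq:strassen} for general adaptively varying hypotheses.

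Several of our tools have precedents. Fau\ss, Zoubir and Poor \cite{fauss} used dynamic programming to obtain data-dependent least favorable distributions for sequential tests, and Theorem~\ref{thm:exact} is a fixed-horizon form of their idea. The limit law in Theorem~\ref{thm:second} is the $G$-normal law from Peng's central limit theorem \cite{peng,pengzhou}. The same switching between variances improves feedback codes in \cite{wagner}. Upper bounds on the rate in Peng's theorem appear in \cite{krylov,song}, and Bolthausen \cite{bolthausen} found the rate $(\log n)/\sqrt n$ for bounded martingale differences with constant conditional variance. We need the leading term of such an error, when the adversary can give up drift in order to change higher moments. Comparison with barrier functions is a standard method for monotone schemes \cite{barles}. Turning a fixed-sample test into a supermartingale is discussed in \cite{koning}.

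\subsection{Contributions}

Our main result, Theorem~\ref{thm:main}, extends \eqref{eq:strassen} to the adaptive composite problem and identifies the new term $R_n$ together with its leading constant. It applies whenever the closest pairs share one variance. Theorem~\ref{thm:second} covers the remaining case, where the $\sqrt n$ term already changes. Together they give the loss relative to a closest pair for every problem, up to a factor $1+o(1)$ and an additive constant.

From these we derive a necessary and sufficient condition for a pair to be least favorable up to a constant factor (Theorem~\ref{thm:converse}). We also construct one anytime-valid test that attains the optimum to within $O(\log n)$ (Theorem~\ref{thm:anytime}). Examples show that multiplying log-optimal e-values need not attain it, even to order $\sqrt n$.

\subsection{Paper outline}

Section~\ref{sec:exact} reduces the problem to a recursion in one real variable. Section~\ref{sec:main} gives the expansions, Section~\ref{sec:converse} the converse to Huber's theorem, and Section~\ref{sec:anytime} the anytime-valid test. Examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} concludes. The two longer proofs are in Appendix~\ref{app}.

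\section{Huber's pairs yield the exact minimax risk}\label{sec:exact}

\begin{lemma}\label{lem:huber}
Let $P,Q$ lie in the neighborhoods of $P_0,P_1$, whose Huber pair has ratio $L$.
\begin{enumerate}
\item[(a)] For each finite $\Pi\subset[0,\infty)^2$ there is a measurable map $(a,b):\Omega\to\Pi$ with
\[
\E_Pa+\E_Qb\le\E_{Q_{1,\epsilon}}\min_{(a',b')\in\Pi}(b'+a'/L).
\]
\item[(b)] $\kl(Q,P)\ge\kl(Q_{1,\epsilon},Q_{0,\epsilon})$. If equality holds, the law of $dP/dQ$ under $Q$ is the law of $1/L$ under $Q_{1,\epsilon}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), choose the point of $\Pi$ that minimizes $a'+Lb'$, breaking ties in a fixed order. Its first coordinate is nondecreasing in $L$ and its second is nonincreasing. Now apply \eqref{eq:order}.

For (b), let $\ell$ be the density with respect to $Q$ of the absolutely continuous part of $P$. Part (a) with $\Pi=\{(\gamma,0),(0,1)\}$ gives
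$\E_Q\min\{1,\gamma\ell\}\le\E_{Q_{1,\epsilon}}\min\{1,\gamma/L\}$ for all $\gamma>0$. The inequality follows from
\[
\log\ell=\int_0^\infty\big(\min\{1,\gamma\ell\}-\min\{1,\gamma\}\big)\frac{d\gamma}\gamma .
\]
Equality forces the two expectations to agree for all $\gamma$, and they determine the laws.
\end{proof}

To each Huber pair attach the law $\mu$, under $Q_{1,\epsilon}$, of the shortfall $w=D-\log L$. Let $\cL$ be the weak closure of these laws. They all live on one bounded interval, so $\cL$ is compact. Define
\[
(TU)(x)=\max_{\mu\in\cL}\int U(x+w)\,d\mu(w),\qquad W_0(x)=\min\{1,e^x\},\qquad W_n=T^nW_0 .
\]
The operator $T$ preserves order, and it commutes with translations and with adding constants. In particular it is a contraction in the supremum norm, and each $W_n$ is nondecreasing and $1$-Lipschitz, with values in $[0,1]$.

\begin{theorem}\label{thm:exact}
For every $n$ and $x$, we have $\inf_\phi\{\beta(\phi)+e^{nD+x}\alpha(\phi)\}=W_n(x)$. Consequently
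\begin{equation}\label{eq:dual}
\alpha_n(\beta)=e^{-nD}\sup_{x\in\mathbb R}e^{-x}\big(W_n(x)-\beta\big).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Choose finitely many Huber pairs whose laws form a $\delta$-net of $\cL$ in Wasserstein distance. At time $t$, given the earlier shortfalls $w_i$, select the pair that maximizes $\int W_{n-t}(x+w_1+\dots+w_{t-1}+w)\,d\mu(w)$. Draw $X_t$ from its first member under the null and from its second member under the alternative. The resulting laws $\mathbf P,\mathbf Q$ are mixtures of laws in the adaptive models, since the randomization over mixture components can be drawn in advance. Their likelihood ratio is $d\mathbf P/d\mathbf Q=\exp(\sum_tw_t-nD)$. By the Neyman--Pearson lemma every test has weighted risk at least
$\E_{\mathbf Q}W_0(x+\sum_tw_t)\ge W_n(x)-n\delta$.

\emph{Upper bound.} Let $\cA_0=\{(a,1-a):a\in[0,1]\}$. Let $\cA_{k+1}$ consist of the points $(a,b)\in[0,1]^2$ for which some finitely valued measurable map $(a',b'):\Omega\to\cA_k$ satisfies
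\[
\sup_{P\in\cC_0}\E_Pa'\le a,\qquad \sup_{Q\in\cC_1}\E_Qb'\le b .
\]
These sets are convex. Each $(a,b)\in\cA_n$ generates an adapted process $(a_t,b_t)\in\cA_{n-t}$ starting from it. The process $a_t$ is a supermartingale under the null, $b_t$ is one under the alternative, and $a_n+b_n=1$. The test $\phi=a_n$ therefore has errors at most $a$ and $b$.

Put $r_k(\gamma)=W_k(\log\gamma-kD)$, so that $r_{k+1}(\gamma)=\sup\E_{Q_{1,\epsilon}}r_k(\gamma/L)$ over Huber pairs. We show by induction that $\inf_{\cA_k}(b+\gamma a)\le r_k(\gamma)$ for all $\gamma>0$. The case $k=0$ is clear. Let $\Pi$ be a finite $\delta$-net of $\cA_k$. By Lemma~\ref{lem:huber}(a), each $(P,Q)\in\cC_0\times\cC_1$ admits a map into $\Pi$ with
\[
\gamma\E_Pa'+\E_Qb'\le r_{k+1}(\gamma)+(1+\gamma)\delta .
\]
The maps into $\operatorname{conv}\Pi\subset\cA_k$ form a convex weak$^*$ compact subset of $L^\infty(\pi)^2$. When $P,Q\ll\pi$, the left side is affine in each argument and weak$^*$ continuous in the map. The minimax theorem gives one map that satisfies the inequality for all such $P,Q$. Approximate it uniformly by a finitely valued map, and merge each $\pi$-null level set into a level set of positive measure. Allowing arbitrary contaminating distributions then changes neither supremum. Letting $\delta\to0$ completes the induction.

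Finally, $\alpha_n(\cdot)$ is convex and nonincreasing on $[0,1]$ and vanishes at $1$. We have shown that $\inf_\beta\{\beta+\gamma\alpha_n(\beta)\}=r_n(\gamma)$. Writing $\alpha_n$ as the supremum of its supporting lines gives \eqref{eq:dual}.
\end{proof}

\section{The minimax level when an LFD pair need not exist}\label{sec:main}

Write $m(\mu),s(\mu),k(\mu)$ for the first three moments of $\mu\in\cL$ about zero. For a Huber pair, $-m(\mu)$ is the excess of its KL divergence over $D$. Thus $m\le0$ on $\cL$, and by Lemma~\ref{lem:huber}(b) the set
\[
\cL_0=\{\mu\in\cL:m(\mu)=0\}
\]
is nonempty. It describes the closest pairs, or their limits if $D$ is not attained. Let $\slo^2$ and $\shi^2$ be the least and greatest variance in $\cL_0$. Both are positive, because $\int e^w\,d\mu=e^D>1$.

Fix any $\mu^*\in\cL_0$, and write $\sigma^2=s(\mu^*)$ and $K=k(\mu^*)$. The following functions measure how cheaply the adversary can change these two moments:
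\begin{align*}
G(\lambda,\nu)&=\max_{\mu\in\cL}\Big\{m(\mu)+\frac\lambda2\big(s(\mu)-\sigma^2\big)+\frac\nu6\big(k(\mu)-K\big)\Big\},\\
\Delta(\rho)&=\max_{\mu\in\cL}\Big\{m(\mu)+\rho\,|s(\mu)-\sigma^2|+\rho^2\,|k(\mu)-K|\Big\},\qquad\rho\ge0 .
\end{align*}
Both are convex and nonnegative, vanish at the origin, and involve only a single observation. Define
\begin{equation}\label{eq:R}
S_n=\sum_{t=1}^n\Delta(t^{-1/2}),\qquad
R_n(z)=\sum_{t=1}^{n-1}\E\,G\Big(-\frac{Z_t}{\sigma\sqrt t},\ \frac{Z_t^2-1}{\sigma^2t}\Big),
\end{equation}
where $Z_t\sim N\big(z\sqrt{t/n},\,1-t/n\big)$.

\subsection{Closest pairs with a common variance}

\begin{theorem}\label{thm:main}
Suppose that $\slo=\shi$, and let $\beta\in(0,1)$. For every $\delta>0$ there is $C_\delta<\infty$ such that, for all $n$,
\[
\Big|\log\frac1{\alpha_n(\beta)}-\Big(nD+\sigma\sqrt n\,z_\beta+\tfrac12\log n-R_n(z_\beta)\Big)\Big|
\le\delta R_n(z_\beta)+C_\delta .
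\]
Moreover, $1+R_n(z_\beta)\asymp1+S_n=o(\sqrt n)$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The formula for $R_n$ has the following interpretation. With $t$ observations left and a deficit of $\sigma\sqrt t\,Z$ in log-evidence, the chance of failing to reject is about $\Phi(Z)$. By Taylor expansion, the adversary's best one-step departure from $\mu^*$ has the same effect on this chance as an extra deficit equal to the value of $G$ in \eqref{eq:R}. The paths that matter end near the rejection threshold, and along them $Z$ is a standardized Brownian bridge.

\begin{corollary}\label{cor:log}
If $G(\lambda,\nu)=\chi\lambda^2+o(\lambda^2+|\nu|)$ near the origin, then
\[
\log\frac1{\alpha_n(\beta)}=nD+\sigma\sqrt n\,z_\beta+\Big(\frac12-\frac{\chi}{\sigma^2}+o(1)\Big)\log n .
\]
\end{corollary}

\begin{proof}
Since $G(\lambda,0)=o(|\lambda|)$, we have $\slo=\shi$. Also $G\le C(\lambda^2+|\nu|)$ everywhere, and the $Z_t$ have uniformly bounded fourth moments. So the $t$-th term of $R_n$ is $(\chi\E Z_t^2+o(1))/(\sigma^2t)$ as $t\to\infty$, uniformly in $n>t$. Finally, $\E Z_t^2=1+O(t/n)$.
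\end{proof}

\subsection{Closest pairs with different variances}

Define the distribution function
\[
F(z)=\frac{2\shi}{\shi+\slo}\,\Phi(z/\shi)\quad(z\le0),\qquad
F(z)=1-\frac{2\slo}{\shi+\slo}\,\Phi(-z/\slo)\quad(z\ge0).
\]

\begin{theorem}\label{thm:second}
For all hypotheses and every $\beta\in(0,1)$,
\[
\log\frac1{\alpha_n(\beta)}=nD+\sqrt n\,F^{-1}(\beta)+o(\sqrt n).
\]
\end{theorem}

\begin{proof}
Direct calculation shows that $F'>0$, that $F''$ is Lipschitz and vanishes at infinity, and that $-zF'(z)=\max_{\mu\in\cL_0}s(\mu)F''(z)$. Let $U_t(x)=F(z)$ with $z=x/\sqrt t$. Uniformly in $x$,
\begin{align*}
t\,(U_{t+1}-U_t)(x)&=-\tfrac12zF'(z)+O(t^{-1}),\\
t\,(TU_t-U_t)(x)&=\max_{\mu\in\cL}\big\{\sqrt t\,m(\mu)F'(z)+\tfrac12s(\mu)F''(z)\big\}+O(t^{-1/2}).
\end{align*}
For fixed $z$, compactness of $\cL$ shows that the last maximum decreases to $-\frac12zF'(z)$ as $t\to\infty$. The convergence is uniform on compact sets by Dini's theorem. It is uniform on $\mathbb R$ because both quantities are $O(|F''(z)|)$. Hence $\|TU_t-U_{t+1}\|_\infty=o(1/t)$.

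Fix $\delta>0$ and put $u=\lceil\delta^4n\rceil$. By contraction, $\|T^nU_u-U_{u+n}\|_\infty\to0$. For large $n$ we also have
\[
U_u(x-\delta\sqrt n)-e_\delta\le W_0(x)\le U_u(x+\delta\sqrt n)+e_\delta\quad\text{for all }x,
\]
with constants $e_\delta\to0$ as $\delta\to0$. Apply $T^n$, let $n\to\infty$, and then let $\delta\to0$. This gives $W_n(z\sqrt n)\to F(z)$. Since $W_n$ is nondecreasing and at most one, \eqref{eq:dual} gives the claim.
\end{proof}

\subsection{Comparison with non-adaptive contamination}

Define $\alpha_n^{\rm ind}(\beta)$ like $\alpha_n(\beta)$, but for independent observations. Their distributions may still vary within $\cP_j^\epsilon$ over time.

\begin{proposition}\label{prop:ind}
Let $\beta<1/2$. Then $\log(1/\alpha_n^{\rm ind}(\beta))=nD+\shi\sqrt n\,z_\beta+o(\sqrt n)$. If $\Delta(\rho)=O(\rho^2)$ as $\rho\to0$, the remainder is $\frac12\log n+O(1)$.
\end{proposition}

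The proof is in Appendix~\ref{app:ind}. For $\beta<1/2$, it shows that the term $(\chi/\sigma^2)\log n$ in Corollary~\ref{cor:log} is due entirely to the adversary seeing the past. So is the gap between $F^{-1}(\beta)$ and $\shi z_\beta$.

\section{A large-sample converse to Huber's theorem}\label{sec:converse}

Every pair $(P,Q)\in\cC_0\times\cC_1$ satisfies $\alpha_n^{P,Q}(\beta)\le\alpha_n(\beta)$, because $P^n$ and $Q^n$ are mixtures of laws in the two models. Call the pair \emph{least favorable up to a constant} if $\sup_n\alpha_n(\beta)/\alpha_n^{P,Q}(\beta)<\infty$. If $\kl(Q,P)=D$, Lemma~\ref{lem:huber}(b) shows that the law of $D-\log(dQ/dP)$ under $Q$ belongs to $\cL_0$. In that case we take it as $\mu^*$.

\begin{theorem}\label{thm:converse}
Fix $\beta\in(0,1)$ and $(P,Q)\in\cC_0\times\cC_1$. If $\kl(Q,P)=D$, then
\[
1+\log\frac{\alpha_n(\beta)}{\alpha_n^{P,Q}(\beta)}\asymp1+S_n .
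\]
The pair is least favorable up to a constant if and only if
\[
\kl(Q,P)=D\qquad\text{and}\qquad\int_0^1\frac{\Delta(\rho)}{\rho^3}\,d\rho<\infty .
\]
In particular, this property does not depend on $\beta$.
\end{theorem}

\begin{proof}
Suppose that $\kl(Q,P)=D$. If $\slo=\shi$, subtract the expansion in Theorem~\ref{thm:main} from \eqref{eq:strassen}, and recall that the logarithm of the ratio is nonnegative. If $\slo<\shi$, then $\Delta(\rho)\asymp\rho$ on $(0,1]$, so $S_n\asymp\sqrt n$. In this case the definition of $F$ gives $F(z)>\Phi(z/\sigma)$ for every $z$. Thus $F^{-1}(\beta)<\sigma z_\beta$, and Theorem~\ref{thm:second} shows that the logarithm of the ratio has order $\sqrt n$.

As $\Delta$ is nondecreasing, the substitution $\rho=t^{-1/2}$ shows that $S_n$ is bounded exactly when the integral converges. If $\kl(Q,P)>D$, the ratio is unbounded by Stein's lemma and Theorem~\ref{thm:second}.
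\end{proof}

\section{One anytime-valid test for all levels and powers}\label{sec:anytime}

The tests in Theorem~\ref{thm:exact} depend on the horizon and the level. Removing this dependence costs at most a logarithmic term.

\begin{theorem}\label{thm:anytime}
There is a test supermartingale $M$ for $\mathcal H_0^{\epsilon,\infty}$ such that, for every $\beta\in(0,1)$ and all large $n$,
\[
\inf_{\mathbf Q\in\mathcal H_1^{\epsilon,\infty}}
\mathbf Q\Big(\log M_n\ge\log\frac1{\alpha_n(\beta)}-6\log n\Big)\ge1-\beta-\frac2n .
\]
\end{theorem}

\begin{proof}
For integers $n,j\ge1$, choose a point $(2e^{-j},b_{n,j})\in\cA_n$ whose second coordinate is within $1/n$ of the infimum for that first coordinate. Let $a_t$ be the process it generates. Then $M_t^{n,j}=\frac12e^ja_{t\wedge n}$ is a test supermartingale, and so is
\[
M_t=\sum_{n,j\ge1}\frac{M_t^{n,j}}{n(n+1)j(j+1)} .
\]
Take $j=\lfloor\log(1/\alpha_n(\beta))\rfloor$, which has order $n$. The set $\cA_n$ is convex and closed under increasing either coordinate within $[0,1]^2$. By the proof of Theorem~\ref{thm:exact}, it attains the optimal risk, as an infimum, for every weight. By separation, its closure contains the error pair of every test. Since $2e^{-j}>\alpha_n(\beta)$, it follows that $b_{n,j}\le\beta+1/n$.

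Under any alternative, therefore, $\mathbf Q(a_n\ge1/n)\ge\E_{\mathbf Q}a_n-1/n\ge1-\beta-2/n$. On this event $M_n\ge e^j/\{2n^2(n+1)j(j+1)\}$, which exceeds $n^{-6}/\alpha_n(\beta)$ for large $n$.
\end{proof}

Let $\ell=\log(1/\alpha)\to\infty$. By Theorems~\ref{thm:second} and~\ref{thm:anytime}, the earliest time by which a level-$\alpha$ sequential test can reject with worst-case probability $1-\beta$ is
\[
\frac\ell D-\frac{F^{-1}(\beta)}{D^{3/2}}\sqrt\ell+o(\sqrt\ell).
\]
The stopping time $\tau_\alpha$ of $M$ has power one, and it achieves this for every $\beta$ simultaneously.

\section{Examples}\label{sec:examples}

Both examples use the following observation. Let $\Omega$ be finite, and let $L>0$ satisfy $\E_PL\le1$. Writing $LP$ for the sub-probability measure with density $L$ relative to $P$,
\begin{equation}\label{eq:split}
\kl(Q,P)=\E_Q\log L+\kl(Q,LP),\qquad \kl(Q,LP)\ge\tfrac14\|Q-LP\|_1^2 .
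\end{equation}

\subsection{An arbitrarily large logarithmic loss}

Let $\Omega=\{-1,0,1\}$, and let $\cP_1$ consist of all distributions with mean zero. Placing the contamination at $-1$ gives the distributions
\[
Q^v=\Big(\tfrac13+\tfrac\epsilon2+v,\ \tfrac13-2v,\ \tfrac13-\tfrac\epsilon2+v\Big),
\qquad \tfrac\epsilon2-\tfrac13\le v\le\tfrac16 .
\]
Fix $\kappa>0$ and let $P^*(x)\propto e^{-\kappa x}Q^0(x)$. Take $\epsilon$ small enough that $\epsilon<P^*(1)$, and let $\cP_0$ consist of the single distribution $(P^*-\epsilon\delta_1)/(1-\epsilon)$.

The ratio $L=Q^0/P^*\propto e^{\kappa x}$ has $\E_PL\le1$ on $\cC_0$, with equality only at $P^*$. It also has $\E_Q\log L\ge\kl(Q^0,P^*)$ on $\cC_1$, with equality only when the contamination is at $-1$. By \eqref{eq:split}, $(P^*,Q^0)$ is the unique closest pair. By compactness, nearly closest Huber pairs arise only from $v$ near $0$. For such $v$ the ratio $Q^v/P^*$ is increasing, so the Huber pair is $(P^*,Q^v)$.

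The shortfall of this pair is $-\kappa(x+\epsilon)-\log(Q^v/Q^0)(x)$. Expanding its moments in $v$ gives
\[
m=-\tfrac12Iv^2+O(|v|^3),\qquad s=\sigma^2+2\kappa^2v+O(v^2),\qquad k=K+O(|v|),
\]
where $I=12+24/(4-9\epsilon^2)$ and $\sigma^2=\kappa^2(\frac23-\epsilon^2)$. Corollary~\ref{cor:log} applies with $\chi=\kappa^4/(2I)$, so
\[
\frac{\alpha_n(\beta)}{\alpha_n^{P^*,Q^0}(\beta)}=n^{c+o(1)},\qquad
c=\frac{\kappa^2}{2I(2/3-\epsilon^2)} .
\]
As $\epsilon\to0$, $c$ tends to $\kappa^2/24$, which can be arbitrarily large. For independent observations and $\beta<1/2$, the same ratio stays bounded by Proposition~\ref{prop:ind}.

Here $L$ is the unique log-optimal e-variable. Under i.i.d.\ sampling from $Q^{1/6}$, $\log L$ has mean $D$ and variance $\kappa^2(1-\epsilon^2)>\sigma^2$. For $\beta<1/2$, the $\beta$-quantile of $\sum_{t\le n}\log L(X_t)$ therefore falls short of the guarantee in Theorem~\ref{thm:anytime} by order $\sqrt n$.

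\subsection{Losses of every power order up to the square root}

Let $L$ take four distinct positive values on a four-point space, and let $Q^0$ have full support with $\E_{Q^0}(1/L)=1$. Put $w=\E_{Q^0}\log L-\log L$ and $\sigma^2=\E_{Q^0}w^2$. By Rolle's theorem, $1,w,w^2,e^w$ are linearly independent on four points. Fix $p>2$. For $v$ in a small interval $[-v_0,v_0]$ there is thus a fully supported distribution $Q^v$ with
\[
\E_{Q^v}(1/L)=1,\qquad \E_{Q^v}w=-|v|^p,\qquad \E_{Q^v}w^2=\sigma^2+v .
\]
Let $P^v=Q^v/L$. For small $\epsilon$, remove mass $\epsilon$ from each $P^v$ where $L$ is largest and from each $Q^v$ where $L$ is smallest. Renormalize to obtain $\cP_0$ and $\cP_1$. Each $(P^v,Q^v)$ is then a Huber pair, and \eqref{eq:split} gives $D=\E_{Q^0}\log L$. With $\mu^*$ taken from $v=0$, we get $\Delta(\rho)\ge\max_v(\rho|v|-|v|^p)\ge c\rho^{p/(p-1)}$ for small $\rho$.

For the reverse bound, take any Huber pair $(P,Q)$. Moving the contamination of $Q$ to the minimizer of $L$ gives a mixture $\bar Q$ of the $Q^v$. Let $\bar v$ be its mean parameter, and put $d=\|Q-\bar Q\|_1+\|Q-LP\|_1$. By \eqref{eq:split} and Jensen's inequality, $m\le-|\bar v|^p-cd^2$. Since the likelihood ratios are uniformly bounded above and away from zero, $|s-\sigma^2|\le|\bar v|+Cd$. Hence $\Delta(\rho)\le C(\rho^{p/(p-1)}+\rho^2)$. Theorem~\ref{thm:converse} now gives, for large $n$,
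\[
\log\frac{\alpha_n(\beta)}{\alpha_n^{P^0,Q^0}(\beta)}\asymp n^{(p-2)/(2p-2)} .
\]
Every exponent in $(0,1/2)$ occurs. Replacing $|v|^p$ by $0$ gives $\slo<\shi$ and a loss of order $\sqrt n$.

\section{Conclusion}\label{sec:conclusion}

At a fixed contamination level, the cost of having no LFD pair is governed by how much KL divergence the adversary must concede to change the second and third moments of the log-likelihood ratio. We computed this cost to leading order for all dominated hypotheses, and characterized when it is bounded. The results concern a fixed power, or a fixed level, and they use $\epsilon>0$ to bound the likelihood ratios. When $\slo<\shi$ we have not identified the terms after $\sqrt n$. We also make no claim of computational efficiency for the mixture in Theorem~\ref{thm:anytime}, and a simple betting rule with the same guarantee would be useful.

\appendix
\section{Mathematical details}\label{app}

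\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Assume that $\slo=\shi$. We first replace $\Delta$ by a majorant with controlled growth.

\begin{lemma}\label{lem:g}
For each $c>0$, we have $1+\sum_{t\le n}\Delta(c/\sqrt t)\asymp1+S_n$. Moreover, there is a nonincreasing sequence $g_t$ such that, with $\omega_t=\sqrt t\,g_t$ and $A_t=\sum_{u<t}g_u$:
\begin{enumerate}
\item[(i)] $\Delta(c/\sqrt t)\le c^{5/2}g_t$ for all $c\ge1$;
\item[(ii)] $\omega_t\downarrow0$, while $t^{3/4}\omega_t$ is nondecreasing and at least one;
\item[(iii)] $A_t\le C(1+S_t)$ and $A_t\le C\sqrt{t\omega_t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By convexity $\Delta(\rho)/\rho$ is nondecreasing, and clearly $\Delta(\rho)\le C(\rho+\rho^2)$. As $\rho\to0$, the maximizers in $\Delta(\rho)$ accumulate only in $\cL_0$, where $s=\sigma^2$. So $\Delta(\rho)=o(\rho)$, and $S_n=o(\sqrt n)$.

Write $S_n(c)=\sum_{t\le n}\Delta(c/\sqrt t)$. For an integer $j\ge1$, group the indices $t\ge j^2$ by the value of $\lfloor t/j^2\rfloor$, and use $\Delta(\rho)\le C(\rho+\rho^2)$ for the others. This gives
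\begin{equation}\label{eq:scale}
S_n(jc)\le j^2\big(S_n(c)+C_c(1+\log j)\big).
\end{equation}
Together with monotonicity in $c$, this proves the first assertion.

Set $g(\rho)=\rho^{5/2}+\sup_{c\ge1}c^{-5/2}\Delta(c\rho)$ and $g_t=g(t^{-1/2})$. Then (i) holds, $g(\rho)/\rho$ is nondecreasing, and $g(\rho)/\rho^{5/2}\ge1$ is nonincreasing. Also $g(\rho)/\rho\to0$. Indeed, for $\rho\le1$ the quantity $c^{-5/2}\Delta(c\rho)/\rho$ is at most $Cc^{-1/2}$, and it tends to zero with $\rho$ uniformly for bounded $c$. This proves (ii).

The supremum in $g$ is at most $\sum_{i\ge0}2^{-5i/2}\Delta(2^{i+1}\rho)$, so \eqref{eq:scale} gives the first bound in (iii). For $u\le t$, (ii) gives $\omega_u\le\min\{\omega_1,\omega_t(t/u)^{3/4}\}\le\sqrt{\omega_1\omega_t}\,(t/u)^{3/8}$. Summing $g_u=\omega_u/\sqrt u$ gives the second.
\end{proof}

Now measure $x$ and $w$ in units of $\sigma$. This replaces $\Delta(\rho)$ by $\Delta(\rho/\sigma)/\sigma$ and $R_n$ by $R_n/\sigma$, and it preserves the order of $1+S_n$. So we may assume that $s(\mu^*)=1$. The letter $\sigma$ survives only in $W_0(x)=\min\{1,e^{\sigma x}\}$ and in the factor $e^{-\sigma x}$ of \eqref{eq:dual}.

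Define $G_t(a,b)=G(a/\sqrt t,b/t)/g_t$. It is convex, and Lemma~\ref{lem:g}(i) gives
\begin{equation}\label{eq:Gt}
0\le G_t(a,b)\le(1+|a|+|b|)^3 .
\end{equation}
Hence $G_t$ has Lipschitz constant at most $CB^2$ on the ball of radius $B\ge1$, uniformly in $t$. The core of the proof is the following expansion.

\begin{proposition}\label{prop:edge}
For each $\delta>0$ there is $C_\delta$ such that, for all $n$,
\[
\sup_{z\in\mathbb R}\Big|\sqrt n\,\big(W_n(z\sqrt n)-\Phi(z)\big)-\varphi(z)R_n(z)\Big|\le\delta S_n+C_\delta .
\]
\end{proposition}

\begin{proof}
Fix $\delta\in(0,1)$. At time $t$ write $z=x/\sqrt t$ and $\omega=\omega_t$. Let $\Phi_t(x)=\Phi(z)$ and $\varphi_t=\Phi_t'$, let $\Gamma$ denote convolution with $\varphi_1$, and let $f(z)=1/\cosh z$. Every derivative of $f$ is $O(f)$, and $f(z+y)\le e^{|y|}f(z)$. All $O(\cdot)$ and $o(\cdot)$ below refer to $t\to\infty$. They are uniform in $x$ and may depend on $\delta$.

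\emph{Step 1: the barriers.} Put
\[
\eta_t(z)=\varphi(z)\,G_t(-z,z^2-1),\qquad h_t(x)=\frac{\omega_t}t\,\eta_t(z).
\]
Thus $h_t(x)=\varphi_t(x)\,G(-z/\sqrt t,(z^2-1)/t)$. The formula for the Brownian bridge density gives
\begin{equation}\label{eq:bridge}
\sum_{u<n}(\varphi_{n-u}*h_u)(x)=\varphi_n(x)\,R_n(x/\sqrt n).
\end{equation}
By \eqref{eq:Gt}, the $\eta_t$ are uniformly Lipschitz, and $\eta_t/f\to0$ at infinity uniformly in $t$. Cutting off and mollifying gives smooth functions $\tilde\eta_t$ with $|\tilde\eta_t-\eta_t|\le\delta f$, a common compact support, and derivatives of each order bounded uniformly in $t$. Let $\tilde h_t(x)=(\omega_t/t)\tilde\eta_t(z)$, and define
\begin{gather*}
v_t=\sum_{u<t}\varphi_{t-u}*\tilde h_u,\qquad
B_t(x)=C_0A_t\varphi_t(x)+\omega_tf(z),\\
U_t^\pm=\Phi_t+\frac{Kt}6\,\Phi_t'''+v_t\pm\delta B_t ,
\end{gather*}
where $C_0=6/\varphi(48)$. We will show that the recursion preserves $\min\{1,U_t^+\}$ as an upper bound and $\max\{0,U_t^-\}$ as a lower bound.

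\emph{Step 2: their size.} For $0\le j\le4$ we have
\[
|\tilde h_u^{(j)}|\le Cg_uu^{-j/2}\varphi_{5u/4},\qquad |\varphi_u^{(j)}|\le Cu^{-j/2}\varphi_{5u/4}.
\]
In $v_t$, differentiate $\tilde h_u$ when $u\ge t/2$ and $\varphi_{t-u}$ otherwise. This gives $|v_t^{(j)}|\le Ct^{-j/2}A_t\varphi_{5t/4}$. Set
\[
\xi=\delta\omega f(z),\qquad r=\omega^{1/2}e^{-2z^2/5}.
\]
Since $A_t/\sqrt t$ and $t^{-1/2}$ are both $O(\omega^{1/2})$, for $U=U_t^\pm$ we obtain
\begin{equation}\label{eq:size}
u_j:=t^{j/2}U^{(j)}(x)=\Phi^{(j)}(z)\pm\delta\omega f^{(j)}(z)+O(r),\qquad0\le j\le4 .
\end{equation}
Call $z$ \emph{inner} if $z^2\le3\log(1/\omega)$, and \emph{outer} otherwise. For each fixed $q$,
\begin{align}
(1+|z|)^q\,r=o(\varphi(z)),\quad (1+|z|)^q(\xi+r)&=o(f(z))&&\text{for inner }z,\label{eq:inner}\\
(1+|z|)^q(\varphi(z)+r)&=o(\xi)&&\text{for outer }z.\label{eq:outer}
\end{align}
For \eqref{eq:inner}, note that $r\le C\omega^{1/5}\varphi(z)$. For \eqref{eq:outer}, note that $e^{-2z^2/5}\le\omega e^{-z^2/15}$. It follows that, for large $t$,
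\begin{equation}\label{eq:tails}
\begin{aligned}
&U_t^+\ge\xi/2\ \text{everywhere},&&U_t^+>1\ \text{at outer }z>0,\\
&U_t^-\le1\ \text{everywhere},&&U_t^-<0\ \text{at outer }z<0 .
\end{aligned}
\end{equation}

Call $x$ \emph{active} for $U^+$ if $U_{t+1}^+(x)<1$, and active for $U^-$ if $U_{t+1}^-(x)>0$. We claim that, for large $t$,
\begin{equation}\label{eq:slope}
u_1\ge c\,(\varphi(z)+\xi)\quad\text{at active points}.
\end{equation}
Consider $U^+$, and note that $r=o(\varphi(z)+\xi)$ everywhere. For $z\le-1$ the claim follows from $f'\ge\frac34f$. For $|z|\le3$ it follows from $\xi=o(\varphi(z))$. Let $z>3$ be active. By \eqref{eq:tails}, $z'=x/\sqrt{t+1}$ is inner at time $t+1$. So $z^2=O(\log t)$, and passing from $t$ to $t+1$ changes $\varphi(z)$ and $\xi$ by factors $1+o(1)$. Being active then implies
\[
(1+o(1))\,\xi\le1-\Phi(z')+o(\varphi(z))\le\big(\tfrac13+o(1)\big)\varphi(z).
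\]
As $|f'|\le f$, \eqref{eq:slope} follows. The argument for $U^-$ is the mirror image.

\emph{Step 3: one Gaussian step.} By construction,
\[
U_{t+1}^\pm-\Gamma U_t^\pm=\frac K6\Phi_{t+1}'''+\Gamma\tilde h_t\pm\delta(B_{t+1}-\Gamma B_t).
\]
Here $\Phi_{t+1}'''-\Phi_t'''$ and $\Gamma\tilde h_t-\tilde h_t$ are $O(t^{-2}f(z))$. This is $o(\omega f(z)/t)$, because $\omega\ge t^{-3/4}$. Also $|\tilde h_t-h_t|\le\delta\omega f(z)/t$. We next show that
\begin{equation}\label{eq:slack}
B_{t+1}-\Gamma B_t\ge2\omega f(z)/t\qquad(t\ge2).
\end{equation}
Since $\log f$ is concave with slope in $[-1,1]$, applying $\Gamma$ multiplies $f(x/\sqrt t)$ by at most $e^{1/(2t)}\le1+1/t$. Lemma~\ref{lem:g}(ii) gives $\omega_{t+1}\ge\omega(1-1/t)$. Moreover $f(z')\ge f(z)$ always, and $f(z')\ge f(z)(1+|z|/(6t))$ when $|z|\ge2$. So the second term of $B_t$ contributes at least
\[
\frac{\omega f(z)}t\Big(\frac{|z|}{12}\,\mathbf 1\{|z|\ge2\}-2\Big)
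\]
to the left side of \eqref{eq:slack}. The first term contributes $C_0g_t\varphi_{t+1}(x)\ge0$, which is at least $4\omega/t$ when $|z|\le48$. This proves \eqref{eq:slack}. Therefore
\begin{equation}\label{eq:gauss}
\pm\Big(U_{t+1}^\pm-\Gamma U_t^\pm-\frac K6\Phi_t'''-h_t\Big)\ge(\delta-o(1))\frac{\omega f(z)}t .
\end{equation}

\emph{Step 4: one adversarial step.} Let $x$ be active and $U=U_t^\pm$. By \eqref{eq:size}, $U^{(4)}=O(t^{-2}f)$. Since $u_1>0$, Taylor's formula gives
\begin{align*}
TU-\Gamma U
&=\max_{\mu\in\cL}\Big\{mU'+\frac{s-1}2U''+\frac{k-K}6U'''\Big\}+\frac K6U'''+O(t^{-2}f(z))\\
&=\frac\omega t\,u_1G_t\Big(\frac{u_2}{u_1},\frac{u_3}{u_1}\Big)+\frac K6\Phi_t'''+o\Big(\frac{\omega f(z)}t\Big).
\end{align*}
The second line uses $U'''-\Phi_t'''=O(t^{-3/2}\omega^{1/2}f(z))$ and $t\omega\to\infty$.

For inner $z$, \eqref{eq:size} shows that $(u_2/u_1,u_3/u_1)$ is within $C(1+z^2)(\xi+r)/u_1$ of $(-z,z^2-1)$. By \eqref{eq:slope}, $(\xi+r)/u_1=O(1)$. So \eqref{eq:Gt}, the Lipschitz bound after it, and \eqref{eq:inner} give
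\[
\big|u_1G_t(u_2/u_1,u_3/u_1)-\eta_t(z)\big|\le C(1+|z|)^6(\xi+r)=o(f(z)).
\]
For outer $z$, we have $u_1\asymp\xi$ and $u_2,u_3=O(\xi)$ by \eqref{eq:outer} and \eqref{eq:slope}. Both terms inside the absolute value are then $O(\xi)=o(f(z))$. Thus, at all active points,
\[
TU_t^\pm-\Gamma U_t^\pm=h_t+\frac K6\Phi_t'''+o\big(\omega f(z)/t\big).
\]

\emph{Step 5: comparison.} Combining this with \eqref{eq:gauss}, there is $t_0\ge\sigma^{-2}$ such that, for $t\ge t_0$, we have $TU_t^+\le U_{t+1}^+$ and $TU_t^-\ge U_{t+1}^-$ at the respective active points. Hence, at every point,
\[
T\min\{1,U_t^+\}\le\min\{1,U_{t+1}^+\},\qquad
T\max\{0,U_t^-\}\ge\max\{0,U_{t+1}^-\}.
\]
The steps $w$ are bounded, so $W_{t_0}$ lies between two translates of $W_0$. By \eqref{eq:tails} and $t_0^{-1/2}\le\sigma$, there is a constant $c_\delta$ such that
\[
\max\{0,U_n^-(x-c_\delta)\}\le W_n(x)\le\min\{1,U_n^+(x+c_\delta)\}\quad\text{for all }x
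\]
holds at $n=t_0$. By induction it holds for all $n\ge t_0$.

The shifts by $c_\delta$ and the term $Kn\Phi_n'''/6$ contribute $O(n^{-1/2})$. We have $\sqrt n\,B_n\le C_0A_n+ng_n\le(C_0+2)A_n$. Also $|\varphi_{n-u}*(\tilde h_u-h_u)|\le2\delta g_u/\sqrt n$, using the $L^1$ norm of $\tilde h_u-h_u$ for $u\le n/2$ and its supremum norm otherwise. With \eqref{eq:bridge}, the supremum in the proposition is therefore at most $(C_0+4)\delta A_n+C_\delta$. Lemma~\ref{lem:g}(iii) and a change of $\delta$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:Gt}, on bounded sets both $R_n$ and its Lipschitz constant are $O(A_n)$. In particular $R_n(z_\beta)\le C(1+S_n)$.

For the lower bound, note that for any $a,b$ the polynomial $-aZ/2+b(Z^2-1)/6$ is at least $(|a|+|b|)/16$ on an interval of length $1/2$ in $[-2,2]$. Indeed, take $Z$ of sign opposite to $a$, with $|Z|\in[\frac32,2]$ if $b\ge0$ and $|Z|\in[\frac14,\frac34]$ if $b<0$. For $t\le n/2$, the density of $Z_t$ is bounded below on $[-2,2]$. Apply this with $a=(s(\mu)-1)/\sqrt t$ and $b=(k(\mu)-K)/t$, where $\mu$ attains $\Delta(1/(16\sqrt t))$. Since $G\ge0$, the $t$-th term of $R_n(z_\beta)$ is at least $c\,\Delta(1/(16\sqrt t))$. These bounds decrease in $t$, so Lemma~\ref{lem:g} gives $1+R_n(z_\beta)\asymp1+S_n$.

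Let $E_n$ be the supremum in Proposition~\ref{prop:edge}, and put $x_n=z_\beta\sqrt n-R_n(z_\beta)$. For $|y|\le\sqrt n$, Taylor's formula and the Lipschitz bound on $R_n$ give
\[
\sqrt n\,\big(W_n(x_n+y)-\beta\big)=\varphi(z_\beta)\,y+O\Big(E_n+\frac{(|y|+A_n)^2}{\sqrt n}\Big).
\]
Let $y_n=C_1(1+E_n+A_n^2/\sqrt n)$ with $C_1$ large, and note that $y_n=o(\sqrt n)$. For large $n$,
\begin{gather*}
W_n(x_n+y_n)\ge\beta+n^{-1/2},\qquad W_n(x_n-y_n)\le\beta,\\
W_n(x_n+y)-\beta\le C(|y|+y_n)/\sqrt n\quad\text{for all }y\ge-y_n .
\end{gather*}
For $y>\sqrt n$ the last bound holds because $W_n\le1$. As $W_n$ is nondecreasing, the supremum of $e^{-\sigma x}(W_n(x)-\beta)$ lies between $n^{-1/2}e^{-\sigma(x_n+y_n)}$ and $Cy_nn^{-1/2}e^{-\sigma(x_n-y_n)}$. By \eqref{eq:dual},
\[
\log(1/\alpha_n(\beta))=nD+\sigma x_n+\tfrac12\log n+O(y_n).
\]
Proposition~\ref{prop:edge} and $A_n=o(\sqrt n)$ give $y_n\le\delta R_n(z_\beta)+C_\delta$ for every $\delta>0$. The remaining finitely many $n$ are absorbed in $C_\delta$, since bounded likelihood ratios force $\alpha_n(\beta)>0$. Returning to the original units proves the theorem.
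\end{proof}

\subsection{Proof of Proposition~\ref{prop:ind}}\label{app:ind}

We use the original units. The $n$-fold powers of a Huber pair are mixtures of admissible product laws. By weak continuity, for every $\mu\in\cL$ the weighted risk in the independent model is thus at least $\E W_0(x+\sum_{i\le n}w_i)$, with $w_i$ i.i.d.\ from $\mu$. Choose $\mu\in\cL_0$ with variance $\shi^2$, and $x=\shi\sqrt n\,z_\beta+C$ with $C$ large. By the Berry--Esseen theorem this expectation is at least $\beta+n^{-1/2}$ for large $n$. Hence
\[
\log(1/\alpha_n^{\rm ind}(\beta))\le nD+\shi\sqrt n\,z_\beta+\tfrac12\log n+O(1).
\]

For the other direction put $\zeta=-z_\beta>0$, $\theta=\zeta/(\shi\sqrt n)$, and $\psi=-\theta D+\log\max_{\cL}\int e^{\theta w}d\mu$. By compactness, $\psi=-\theta D+\frac12\shi^2\theta^2+o(\theta^2)$. If $\Delta(\rho)=O(\rho^2)$, the remainder is $O(\theta^3)$.

Let $b=\log((1-\epsilon)/\epsilon)$. By \eqref{eq:order}, each $(P,Q)\in\cC_0\times\cC_1$ admits a function $h=-\log L$ with $|h|\le b$ and
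\[
(1-\theta)\E_Qe^{\theta h}+\theta\,\E_Pe^{(\theta-1)h}\le e^\psi .
\]
For $P,Q\ll\pi$, the left side is convex and weakly lower semicontinuous on the weakly compact set $\{|h|\le b\}\subset L^2(\pi)$. The minimax theorem gives one $h$ for all such pairs. Clipping $h$ to its essential infimum and supremum extends the bound to arbitrary contamination. Add a constant of size at most $b$ to $h$, so that the two suprema below coincide. The weighted arithmetic--geometric mean inequality then gives
\[
\sup_{Q\in\cC_1}\E_Qe^{\theta h}\le e^\psi,\qquad\sup_{P\in\cC_0}\E_Pe^{(\theta-1)h}\le e^\psi .
\]

Let $Y=\sum_{i\le n}h(X_i)$. Under an independent alternative, write $d$ for its standard deviation. Expanding the first bound gives $\E Y+\theta d^2/2\le n\psi/\theta+O(1)$. Also $Y\le\E Y+\zeta d+C$ with probability at least $1-\beta$, for a uniform constant $C$. This follows from the Berry--Esseen theorem when $d$ is large and from Chebyshev's inequality otherwise. Since $\zeta d\le\theta d^2/2+\zeta^2/(2\theta)$, the test that rejects when
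\[
Y\le-\tau,\qquad-\tau:=\frac{n\psi}\theta+\frac{\zeta^2}{2\theta}+C',
\]
has power at least $1-\beta$ for a suitable constant $C'>0$. Here $\tau=nD+\shi\sqrt n\,z_\beta+o(\sqrt n)$, with remainder $O(1)$ if $\Delta(\rho)=O(\rho^2)$.

Under an independent null, the variables $V_i=(\theta-1)h(X_i)-\psi$ are uniformly bounded and satisfy $\E e^{V_i}\le1$. Rejection implies $\sum_iV_i\ge\tau$. We show that this event has probability $O(e^{-\tau}/\sqrt\tau)$, by the usual tilting argument (compare \cite{talagrand}). Let $v=\sum_i\operatorname{Var}V_i$. Since $\E V_i\le0$, we have $\E e^{2\sum_iV_i}\le e^{Cv}$. If $Cv\le\tau/2$, Markov's inequality gives the bound $e^{-3\tau/2}$.

Otherwise tilt the law of each $V_i$ by $e^{V_i}$. The probability is at most the tilted mean of $e^{-\sum_iV_i}\mathbf 1\{\sum_iV_i\ge\tau\}$. By boundedness, the tilted variance of the sum is at least $c\tau$. So the Berry--Esseen theorem gives each unit interval tilted probability $O(\tau^{-1/2})$. Summing over the unit intervals above $\tau$ gives the required bound. Thus $\log(1/\alpha_n^{\rm ind}(\beta))\ge\tau+\frac12\log n-O(1)$. \qed

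\end{document}
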